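# On Computing Moments of Regression Circuits by Exponentiation

Claude

*Autonomous unpublished manuscript*

## Abstract

The moments of a predictive model under a feature distribution describe how it behaves when its inputs are uncertain. Khosravi, Choi, Liang, Vergari and Van den Broeck showed that the $k$-th moment of a regression circuit under a probabilistic circuit with the same vtree is computable in time $O(k^2s_ns_m)$, where $s_n$ and $s_m$ are the circuit sizes. In this paper, we give a shorter, self-contained proof. Exponentiating the weights of a regression circuit turns it into an unnormalized probabilistic circuit on the same graph, so all moments can be read off one inner product of two circuits. The argument needs no binomial expansion, no subroutine for probabilities of formulas, and no alternation of gates. It also yields the sharper bound stated per vtree node.

## 1 Introduction

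When some features are missing or noisy, the output of a regressor is a random variable, and one would like to know its mean, its variance and its higher moments. Each is a sum over exponentially many inputs, and few pairs of models allow these sums to be evaluated exactly.

Khosravi et al. [1] found an expressive pair that does: a probabilistic circuit and a regression circuit that split their variables along a common tree. Their proof follows the power $g^k$ of the regressor through the circuits. Since a regression circuit adds up weights, this calls for a binomial expansion at both kinds of gates. It also produces probabilities of logical formulas, which are delegated to an algorithm of Choi et al. [2].

In this work, we follow $e^{zg}$ instead. The exponential turns sums of weights into products, after which both circuits obey the same evaluation rule. What remains is their inner product, which the distributive law computes. The order $k$ enters only at the end, when we decide how many coefficients in $z$ to keep.

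Moment generating functions and recursions over pairs of circuit nodes are both established tools, credited in Section 6. Our contribution is the observation that together they reduce the main theorem of [1] to two identities, each checked in a few lines. We do not revisit the hardness results of that paper.

## 2 Moments and their generating function

Throughout, $\mathbf X$ is a finite set of Boolean variables and $\mathbf x$ is an assignment. For a distribution $p$ and a real function $f$, write $M_k(f,p)=\sum_{\mathbf x}p(\mathbf x)f(\mathbf x)^k$. As $M_0=1$, we take $k\ge1$.

Let $z$ be a formal variable, and let $e^{cz}$ denote the power series $\sum_{l\ge0}c^lz^l/l!$. Then $e^{(c+c')z}=e^{cz}e^{c'z}$, and

$$
\sum_{\mathbf x}p(\mathbf x)\,e^{zf(\mathbf x)}=\sum_{l\ge0}M_l(f,p)\,\frac{z^l}{l!}. \tag{1}
$$

To find the coefficient of $z^k$ in an expression built from sums and products of series, it suffices to compute modulo $z^{k+1}$. Adding two series, multiplying two series, or writing down $e^{cz}$ then takes $O(k^2)$ exact arithmetic operations. We call each of these a *series operation*. As in [1], arithmetic on numbers has unit cost.

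## 3 Probabilistic and regression circuits

This section recalls the models of [1].

**Logical circuits.** A logical circuit is a rooted directed acyclic graph, with at least one edge, whose leaves are literals and whose other nodes are AND and OR gates. An AND gate $a$ has two children $a_{\mathsf L}$ and $a_{\mathsf R}$. An OR gate $a$ has a nonempty set of children $\mathsf{ch}(a)$. The *scope* of a node is the set of variables in its sub-circuit, and the root has scope $\mathbf X$. We write $\mathbb 1_a(\mathbf x)\in\{0,1\}$ for the truth value of node $a$.

**Structural properties.** A circuit is *smooth* if the children of each OR gate have equal scopes. It is *deterministic* if no assignment satisfies two children of one OR gate. A *vtree* is a full binary tree whose leaves are the variables, and $\mathbf X_v$ denotes the set of variables below its node $v$. A circuit *respects* the vtree if every AND gate has a vtree node $w$ such that the scopes of its left and right children lie in $\mathbf X_{w_{\mathsf L}}$ and $\mathbf X_{w_{\mathsf R}}$, respectively.

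All our circuits are smooth and respect one common vtree. Consequently:

> **(S)** Every scope is some $\mathbf X_v$, and the children of an AND gate with scope $\mathbf X_v$ have scopes $\mathbf X_{v_{\mathsf L}}$ and $\mathbf X_{v_{\mathsf R}}$.

To see this, descend from the root. An OR gate passes its scope to its children. If an AND gate has scope $\mathbf X_v$, then $\mathbf X_v$ lies below the gate's vtree node $w$ and meets both branches of $w$. Hence $w=v$, and the two children's scopes fill these branches.

**Probabilistic circuits.** In a probabilistic circuit (PC), the input edges of each OR gate carry mixture weights $\theta_i$. Each node $a$ defines a distribution over its scope:

$$
p_a=\begin{cases}
\mathbb 1_a & \text{for a leaf,}\\
p_{a_{\mathsf L}}\,p_{a_{\mathsf R}} & \text{for an AND gate,}\\
\sum_{i\in\mathsf{ch}(a)}\theta_i\,p_i & \text{for an OR gate.}
\end{cases} \tag{2}
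$$

A PC need not be deterministic.

**Regression circuits.** A regression circuit (RC) is deterministic, and the input edges of its OR gates carry real weights $\phi_j$. Each node $b$ defines a function on its scope:

$$
g_b=\begin{cases}
0 & \text{for a leaf,}\\
g_{b_{\mathsf L}}+g_{b_{\mathsf R}} & \text{for an AND gate,}\\
\sum_{j\in\mathsf{ch}(b)}\mathbb 1_j\,(\phi_j+g_j) & \text{for an OR gate.}
\end{cases} \tag{3}
$$

## 4 Computing all moments with one inner product

We now state the theorem, together with the refinement given in a footnote of [1].

**Theorem 1** (Khosravi et al. [1]). *Consider a PC with root $n$ and $s_n$ edges and an RC with root $m$ and $s_m$ edges, both respecting one vtree. For every $k\ge1$, the exact value of $M_k(g_m,p_n)$ is computable in time $O(k^2s_ns_m)$.*

*More precisely, time $O(k^2\sum_v s_vt_v)$ suffices. Here $s_v$ and $t_v$ count the inputs of the nodes with scope $\mathbf X_v$ in the PC and the RC, respectively, a literal having its variable as its one input.*

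The proof rests on two propositions, which are verified in Appendices A.1 and A.2.

### 4.1 Exponentials of regression circuits

For each RC node $b$, define

$$
q_b(\mathbf x)=\mathbb 1_b(\mathbf x)\,e^{zg_b(\mathbf x)}.
$$

**Proposition 1.** *The functions $q_b$ obey the PC rule (2), with weights $e^{z\phi_j}$:*

$$
q_b=\begin{cases}
\mathbb 1_b & \text{for a leaf,}\\
q_{b_{\mathsf L}}\,q_{b_{\mathsf R}} & \text{for an AND gate,}\\
\sum_{j\in\mathsf{ch}(b)}e^{z\phi_j}\,q_j & \text{for an OR gate.}
\end{cases}
$$

In words, on its satisfying assignments an RC is the logarithm of an unnormalized PC with the same graph. This is our only use of determinism.

### 4.2 Inner products of circuit pairs

For a PC node $a$ and an RC node $b$ with the same scope, let

$$
Z(a,b)=\sum_{\mathbf x}p_a(\mathbf x)\,q_b(\mathbf x),
$$

where $\mathbf x$ ranges over the assignments to that scope.

**Proposition 2.** *Every such pair falls under at least one of the following rules, and each pair on the right again has a common scope:*

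$$
Z(a,b)=\begin{cases}
\sum_{i\in\mathsf{ch}(a)}\theta_i\,Z(i,b) & \text{if $a$ is an OR gate,}\\
\sum_{j\in\mathsf{ch}(b)}e^{z\phi_j}\,Z(a,j) & \text{if $b$ is an OR gate,}\\
Z(a_{\mathsf L},b_{\mathsf L})\,Z(a_{\mathsf R},b_{\mathsf R}) & \text{if both are AND gates,}\\
\mathbb 1\{\text{$a$ and $b$ are the same literal}\} & \text{if both are leaves.}
\end{cases} \tag{4}
$$

This recurrence is the entire algorithm.

> **Algorithm 1.** Evaluate $Z(n,m)$ modulo $z^{k+1}$ recursively, using the first applicable rule of (4) and caching the value of every pair. Return $k!$ times the coefficient of $z^k$.

**Proof of Theorem 1.** Following [1], let $m$ be an OR gate; Appendix A.3 covers an AND root. By (3), $g_m$ vanishes wherever $\mathbb 1_m$ does. For $k\ge1$, the algorithm therefore returns

$$
\sum_{\mathbf x}p_n(\mathbf x)\,\mathbb 1_m(\mathbf x)\,g_m(\mathbf x)^k=M_k(g_m,p_n).
$$

The recursion terminates because each call descends in at least one circuit. Let $d(a)\ge1$ be the number of inputs of node $a$. Each pair $(a,b)$ is evaluated at most once, using $O(d(a)\,d(b))$ series operations and cache look-ups. Summing over the pairs with equal scopes gives

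$$
\sum_{(a,b)}d(a)\,d(b)=\sum_v s_vt_v\le\Big(\sum_v s_v\Big)\Big(\sum_v t_v\Big)\le 4s_ns_m,
$$

since a circuit has no more leaves than edges. The cache is one array per vtree node, indexed after a linear-time pass that numbers the nodes of each scope. Each series operation costs $O(k^2)$, which gives both bounds. $\square$

## 5 The generating function in action

### 5.1 An example

For the two circuits in Figure 1 of [1], the recurrence unfolds to

$$
\begin{aligned}
Z(n,m)&=0.2\,e^{-1.6z}\big(0.6\,e^{-5.3z}+0.4\,e^{6.1z}e^{0.5z}\big)+0.8\,e^{2.1z}e^{3z}\big(0.5\,e^{1.7z}+0.5\,e^{2.8z}\big)\\
&=1+5.452\,z+25.5866\,z^2+\cdots.
\end{aligned}
$$

Thus $M_1=5.452$ and $M_2=51.1732$.

### 5.2 Recovering the original recurrences

The separate parts of the original proof are the coefficients of (4). The constant term of $Z(a,b)$ is the probability under $p_a$ of the formula at $b$, for which [1] invokes [2]. The linear terms give Propositions 1 and 2 of [1]. The coefficients of $z^k$ give their Propositions 3 and 4, with the binomial coefficients arising from the factorials in (1).

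The two algorithms thus perform essentially the same arithmetic. The saving is in what has to be proved:

| | Proof in [1] | This proof |
|---|---|---|
| Quantities tracked | moments of $g$, of $\mathbb 1\cdot g$ and of $\mathbb 1$, with a conversion rule | the series $Z$ |
| Order $k$ | two binomial expansions inside nested sums | absent from both propositions |
| Outside results | the algorithm of [2] | none |
| Circuit shape | alternating AND and OR layers | unrestricted |

### 5.3 Two by-products

First, the factor $k^2$ is only the cost of multiplying polynomials. Two polynomials of degree at most $k$ over any ring can be multiplied with $O(k\log k\log\log k)$ ring operations [13], and the other series operations take $O(k)$. So $k^2$ can be replaced by $k\log k\log\log k$ in Theorem 1, for large $k$.

Second, both propositions remain valid when $z$ is a real or complex number $\tau$. For an OR root,

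$$
\mathbb E_{p_n}\big[e^{\tau g_m}\big]=Z(n,m)\big|_{z=\tau}+1-Z(n,m)\big|_{z=0}.
$$

A value of the moment generating function or characteristic function of the prediction therefore costs $O(s_ns_m)$ operations, including one exponential per RC weight.

## 6 Related Work

Theorem 1 is due to Khosravi et al. [1], whose proof is the only earlier one we know for all orders $k$ with this running time. Vergari et al. [3] rederive the case $k=1$ by rewriting the RC as an ordinary sum-product circuit and multiplying it with the PC. Their general operation for $k$-th powers has cost exponential in $k$, so it does not give the full theorem.

Proposition 1 has close relatives. Liang and Van den Broeck [4] obtain the parameters of a logistic circuit as log-ratios of PC parameters, and [3] takes powers and logarithms of deterministic PCs gate by gate. We use this logarithmic correspondence in the opposite direction, with a formal variable in the exponent.

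Proposition 2 is the standard recursion over pairs of nodes. It underlies the conjunction of structured circuits [5], probabilities of formulas [2], products of PCs [6, 3], and [1] itself. Wang et al. [7] develop products, aggregation and elementwise maps of circuits over arbitrary commutative semirings; in their terms, $Z$ is a product followed by an aggregation. Expanding one OR gate at a time also appears in the work of Nakamura et al. [8] on variances of weighted model counts.

Obtaining moments by running a dynamic program over richer numbers is the idea behind expectation semirings [9, 10]. Ilić and coauthors reach arbitrary orders through moment generating functions, for factor graphs [11] and for stochastic grammars [12]. In particular, [12] attaches exponential power-series weights to grammar rules, which is the device we apply to the edges of an RC.

## 7 Conclusion

We reproved that the moments of a regression circuit under a probabilistic circuit with the same vtree are tractable, with the original bounds. The proof separates the roles of the two hypotheses. Determinism makes the exponential of the regressor a circuit, and the common vtree makes its inner product with the distribution cheap.

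## References

[1] P. Khosravi, Y. Choi, Y. Liang, A. Vergari, and G. Van den Broeck. On tractable computation of expected predictions. *NeurIPS*, 2019. arXiv:1910.02182.

[2] A. Choi, G. Van den Broeck, and A. Darwiche. Tractable learning for structured probability spaces: A case study in learning preference distributions. *IJCAI*, 2015.

[3] A. Vergari, Y. Choi, A. Liu, S. Teso, and G. Van den Broeck. A compositional atlas of tractable circuit operations for probabilistic inference. *NeurIPS*, 2021. arXiv:2102.06137.

[4] Y. Liang and G. Van den Broeck. Learning logistic circuits. *AAAI*, 2019. arXiv:1902.10798.

[5] K. Pipatsrisawat and A. Darwiche. New compilation languages based on structured decomposability. *AAAI*, 2008.

[6] Y. Shen, A. Choi, and A. Darwiche. Tractable operations for arithmetic circuits of probabilistic models. *NeurIPS*, 2016.

[7] B. Wang, D. D. Mauá, G. Van den Broeck, and Y. Choi. A compositional atlas for algebraic circuits. *NeurIPS*, 2024. arXiv:2412.05481.

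[8] K. Nakamura, M. Nishino, and N. Yasuda. Variance computation for weighted model counting with knowledge compilation approach. *AAAI*, 2026. arXiv:2601.03523.

[9] J. Eisner. Parameter estimation for probabilistic finite-state transducers. *ACL*, 2002.

[10] Z. Li and J. Eisner. First- and second-order expectation semirings with applications to minimum-risk training on translation forests. *EMNLP*, 2009.

[11] V. M. Ilić, M. S. Stanković, and B. T. Todorović. Computation of cross-moments using message passing over factor graphs. *Advances in Mathematics of Communications*, 2012.

[12] V. M. Ilić, M. D. Ćirić, and M. S. Stanković. Cross-moments computation for stochastic context-free grammars. arXiv:1108.0353, 2011.

[13] D. G. Cantor and E. Kaltofen. On fast multiplication of polynomials over arbitrary algebras. *Acta Informatica*, 28:693–701, 1991.

## A Proofs

### A.1 Proof of Proposition 1

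At a leaf, $g_b=0$. At an AND gate, $\mathbb 1_b=\mathbb 1_{b_{\mathsf L}}\mathbb 1_{b_{\mathsf R}}$ and $e^{zg_b}=e^{zg_{b_{\mathsf L}}}e^{zg_{b_{\mathsf R}}}$.

At an OR gate, fix $\mathbf x$. If it satisfies no child, both sides are $0$. Otherwise, by determinism, it satisfies exactly one child $j$, and both sides equal $e^{z(\phi_j+g_j(\mathbf x))}$. $\square$

### A.2 Proof of Proposition 2

By (2) and Proposition 1, the two OR rules express the linearity of $\sum_{\mathbf x}p_aq_b$ in each factor. Smoothness keeps the scopes equal.

Suppose neither node is an OR gate. If their scope is a single variable, both are literals, and $\sum_{\mathbf x}\mathbb 1_a\mathbb 1_b$ is $1$ when they agree and $0$ otherwise. If it is larger, both are AND gates, and by (S) they split the scope identically. Hence

$$
Z(a,b)=\sum_{\mathbf x^{\mathsf L},\,\mathbf x^{\mathsf R}}(p_{a_{\mathsf L}}q_{b_{\mathsf L}})(\mathbf x^{\mathsf L})\,(p_{a_{\mathsf R}}q_{b_{\mathsf R}})(\mathbf x^{\mathsf R})=Z(a_{\mathsf L},b_{\mathsf L})\,Z(a_{\mathsf R},b_{\mathsf R}).\qquad\square
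$$

### A.3 Theorem 1 for an AND root

The proof in [1] assumes an OR root. We include the other case because, at an AND root, $g_m$ may be nonzero where $\mathbb 1_m=0$.

For pairs with equal scopes, let $W(a,b)=\sum_{\mathbf x}p_a(\mathbf x)\,e^{zg_b(\mathbf x)}$.

- If $b$ is a leaf or an OR gate, then $g_b$ vanishes wherever $\mathbb 1_b$ does. So $W(a,b)$ is $Z(a,b)$ with its constant term replaced by $\sum_{\mathbf x}p_a(\mathbf x)=1$.
- If $b$ is an AND gate, then $a$ is a gate and $e^{zg_b}=e^{zg_{b_{\mathsf L}}}e^{zg_{b_{\mathsf R}}}$. So, exactly as in A.2, the first or third rule of (4) holds with $W$ in place of $Z$.

A second cache therefore yields $W(n,m)$ within the same bounds. By (1), its coefficient of $z^k$ is $M_k(g_m,p_n)/k!$. $\square$
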